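# Federated Learning with Three or More Non-IID Clients: Near-Tight Excess Risk for Fourier and Linear Classifiers under a Bit Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excess risk bounds for federated learning on non-IID data often contain a discrepancy term that disappears when the data are pooled. We ask how much communication is needed to remove it. We study binary classification with one learnable Fourier feature, or with a linear classifier, on block-sparse inputs with $d$ blocks of logarithmic width. There are $K\ge3$ equally weighted clients with $n$ samples in total and discrepancy at most $\Delta$. They send $b$ bits in total, where $b$ suffices to send a model. We prove that the minimax *excess risk* is, up to factors polylogarithmic in $n$,
$$\min\Big\{1,\ \Delta+\sqrt{Kd/n},\ \sqrt{d/\min(b,n)}\Big\}.$$
The lower bound allows any number of rounds and any output predictor. For these classes, therefore, no protocol substantially improves in the worst case on the better of training on one client and uploading random examples. The main step shows that three clients need $\widetilde\Omega(d/\varepsilon^2)$ bits to reach excess risk $\varepsilon$, even if they know their own distributions exactly.

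**Keywords:** Federated Learning · Non-IID · Excess Risk · Communication Complexity.

## 1 Introduction

Federated learning (FL) aims to match centralized learning (CL) without collecting the clients' data. This is difficult when the clients have different distributions. `FedAvg` [15] averages local models, while `FedProx` [13] and `SCAFFOLD` [12] limit the drift between them. `FedAvgR` [21] adds regularizers that align the clients' feature distributions.

Less is known about the gap that any such method must leave. Mohri et al. [16] gave generalization bounds for mixtures of clients, and Chen et al. [5] obtained minimax rates for personalized FL. Wei et al. [21] bounded the *excess risk* of FL against the optimal centralized model. For equal clients, their bound is a discrepancy distance plus a term of order $\sqrt{K/n}$. Their learner is the global empirical risk minimizer, so communication does not enter the analysis. For a finite class, this learner needs neither the discrepancy nor the factor $\sqrt K$. It remains to decide whether the two terms describe a real limit of FL.

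Communication complexity gives partial answers. Risk within a constant multiple of the optimum, plus $\varepsilon$, costs communication polylogarithmic in $1/\varepsilon$ [1, 4]. For excess risk $\varepsilon$ and unrestricted predictors, Kane et al. [11] proved a two-party lower bound of $\widetilde\Omega(1/\varepsilon)$, later extended in [8]. Their upper bound has an exponent that tends to $2$ as the VC dimension grows, and they left the true dependence on $\varepsilon$ open. Recent work on halfspaces treats fixed $\varepsilon$ under a spatial cost measure [22]. The lower bounds of [19, 3] come from small local samples and vanish as those samples grow.

In this paper, we show that heterogeneity alone forces the exponent $2$ as soon as there are three clients. The classes we use have dimension growing logarithmically in $1/\varepsilon$. Our contributions are the following:

- Theoretically, we prove the lower bound $\min\{\Delta,\sqrt{d/b}\}$, up to logarithmic factors, for the two classes of Section 2 and every $K\ge3$. It holds with unlimited local data. The proof rests on a stability property of rectangles that are optimal for a variational problem.
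- Algorithmically, we show that choosing between two one-round protocols is minimax optimal for these classes, up to logarithmic factors. A bound of the shape found in [21] is thus the correct rate until uploading examples becomes the better option.

## 2 Preliminaries and Notations

The input space is $\mathcal X=[d]\times\{\pm1\}^q$, and we say that $(i,v)$ lies in block $i$. Labels are in $\{\pm1\}$. A predictor is any function $f:\mathcal X\to[-1,1]$, and its risk is $\mathcal E_\rho(f)=\mathbb E_\rho[1-yf(x)]/2$. This is the classification error of a possibly randomized classifier. If $x$ is uniform and $\mathbb E[y\mid x]=g(x)$, then $\mathcal E_\rho(f)=(1-\langle f,g\rangle)/2$. Inner products and norms of functions are taken with respect to the underlying probability measure.

Write $\chi_I(v)=\prod_{l\in I}v_l$. The hypothesis space $\mathcal H=\mathcal H_0^d$ chooses one member of $\mathcal H_0$ for each block. All results hold for both of the following choices.

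- **One learnable Fourier feature.** Here $\mathcal H_0=\{\pm\chi_I\}$. If $(i,v)$ is encoded as $\boldsymbol x=e_i\otimes(1,(1-v)/2)$, then $\mathcal H$ consists of the functions $\cos(\boldsymbol\omega^T\boldsymbol x)$ with $\boldsymbol\omega\in\{0,\pi\}^{d(q+1)}$. This is a special case of the architecture in [21].
- **Linear classifiers.** Here $\mathcal H_0$ consists of the functions $\operatorname{sign}(w^Tv)$ without ties. Then $\mathcal H$ is the class of homogeneous halfspaces on the inputs $e_i\otimes v\in\mathbb R^{dq}$.

In both cases $\mathcal H_0$ is closed under negation and $|\mathcal H_0|\le2^{q^2}$ [6]. For every $I$ of odd size, some $h_I\in\mathcal H_0$ satisfies
$$\langle h_I,\chi_I\rangle\ge\alpha:=\frac1{2\sqrt q}.\tag{1}$$
For halfspaces, take plus or minus the majority of the coordinates in $I$. Its top Fourier coefficient has absolute value $4^{-m}\binom{2m}{m}$ when $|I|=2m+1$ [17].

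Client $k$ holds $n/K$ independent samples from $\rho_k$, and the global distribution is $\rho=\frac1K\sum_k\rho_k$. We write $n=\infty$ when each client knows its distribution. As in [14, 21], heterogeneity is measured by
$$disc(\rho_k,\rho)=\max_{h\in\mathcal H}|\mathcal E_{\rho_k}(h)-\mathcal E_\rho(h)|.$$

In a *$b$-bit protocol*, the clients write at most $b$ bits in total on a public board, with the board determining who writes next. Rounds, local computation, and shared and private randomness are unrestricted. The server has no data, so its messages are free. It outputs a predictor $f_\Pi$ determined by the transcript $\Pi$ and the shared randomness. The minimax *excess risk* is
$$R(K,n,b,\Delta)=\inf_{\text{protocols}}\ \sup_{\max_k disc(\rho_k,\rho)\le\Delta}\Big(\mathbb E\,\mathcal E_\rho(f_\Pi)-\min_{h\in\mathcal H}\mathcal E_\rho(h)\Big).$$

For a lower bound under a prior, we may fix all randomness of the protocol. There are then at most $2^b$ transcripts. Each event $\{\Pi=\pi\}$ is a *rectangle*: its indicator is a product of one indicator per client.

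Throughout, $q$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants that may change from line to line, and $u_+=\max(u,0)$.

## 3 Generalization Analysis

The *excess risk* will be expressed through the *federated error* $A_1$, the *local error* $A_2$ and the *centralization error* $A_3$:
$$A_1=\Delta,\qquad A_2=\sqrt{Kd/n},\qquad A_3=\sqrt{d/\min(b,n)}.$$

### 3.1 Bounds of Three Error Terms

**Theorem 1 (Federated Error Bound).** *Let $K\ge3$, $\Delta\in[0,1]$ and $d\le b\le2^{q/4}d$. For every $n$, including $n=\infty$,*
$$R(K,n,b,\Delta)\ge q^{-C}\min\{\Delta,\sqrt{d/b}\}.$$

In the hard instance, the Fourier coefficients of three clients cancel, except for weak noise and a few spikes. The learner has to find the spikes. We show that the noise makes an optimal rectangle insensitive to tiny changes of a coefficient. This insensitivity then passes back and forth between two clients, through all scales, until it reaches the size of a spike.

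Put $r_*=\lceil6\log_2q\rceil$ and $L=q2^{r_*}$. Then $(8/9)^{r_*}\le1/q$ and $L\le2q^7$.

**Definition 1 (Multi-Scale State).** *Fix an integer $1\le t\le q$. Draw a level $\ell\in\{0,\dots,t\}$ with probability $p_\ell\propto4^{-\ell}$, so that $\frac344^{-\ell}\le p_\ell\le4^{-\ell}$. Draw $a$ and $c$ independently and uniformly from $2^\ell\{0,1,\dots,L^2\}$. Let $z$ be an independent uniform bit if $\ell=0$, and let $z=0$ otherwise. The state is $(a,c,z)$ and its sum is $s=a+c+z$. If $\ell=t$, then $a$ and $s$ carry a mark, and marked values count as distinct from unmarked ones. The value $c$ is never marked.*

For nonnegative functions $w,w'$, define
$$D(w,w')^2=\|w-w'\|^2+\|(w-3w')_+\|^2+\|(w'-3w)_+\|^2.$$
Note that $D(w,w')\le\sqrt2\,\|w-w'\|$.

**Lemma 1 (Stability).** *Let $B$ be a bilinear form with $B(u,w)\le\|u\|\|w\|$ for all nonnegative $u,w$. Set $Q(u,w)=\|u\|^2+\|w\|^2-2B(u,w)$. If $u,u',w,w'$ are nonnegative and $Q(u,w),Q(u',w')\le\delta^2$ with $\delta>0$, then*
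$$\big|\|u\|-\|w\|\big|\le\delta,\qquad\|u-u'\|\le D(w,w')+4\delta.$$
*The same holds with the two arguments exchanged.*

*Proof.* On nonnegative pairs, $Q(u,w)\ge(\|u\|-\|w\|)^2\ge0$. This gives the first claim.

Let $m=\min\{(w+w')/2,\,2w,\,2w'\}$ pointwise, and put $\tau=\|m-w\|$ and $\tau'=\|m-w'\|$. Since $|m-w|\le w$, the quadratic
$$\varphi(\lambda)=Q(u,w+\lambda(m-w))=\varphi(0)+2\kappa\lambda+\tau^2\lambda^2$$
is nonnegative on $[-1,1]$. If $\delta\le\tau$, evaluating at $-\delta/\tau$ gives $\kappa\le\delta\tau$, so $\varphi(1)\le(\tau+\delta)^2$. If $\delta>\tau$, then $\varphi(1)\le\varphi(1)+\varphi(-1)\le4\delta^2$. In both cases $Q(u,m)\le(\tau+2\delta)^2$. Likewise, $Q(u',m)\le(\tau'+2\delta)^2$.

By the parallelogram law,
$$Q(u,m)+Q(u',m)=2Q\big(\tfrac{u+u'}2,m\big)+\tfrac12\|u-u'\|^2\ge\tfrac12\|u-u'\|^2.$$
Hence $\|u-u'\|\le(2\tau^2+2\tau'^2)^{1/2}+4\delta$. Finally,
$$2\tau^2+2\tau'^2=\|w-w'\|^2+\|w+w'-2m\|^2=D(w,w')^2,$$
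because $w+w'-2m=(w-3w')_++(w'-3w)_+$ and these two terms have disjoint supports. ∎

Using $D\le\sqrt2\,\|w-w'\|$ at every scale would lose a power of $b/d$. The next lemma avoids this loss.

**Lemma 2 (Choice of Step).** *Let $w_0,\dots,w_L$ be nonnegative functions with $\|w_{i+1}-w_i\|\le\theta$. There are $1\le r\le r_*$ and $0\le i\le L-2^r$ such that $D(w_i,w_{i+2^r})\le2^r\theta/(1-1/q)$.*

*Proof.* Extend the sequence by reflection to have period $2L$, and let $\operatorname{avg}$ denote the average over a period. Put $e_r=4^{-r}\operatorname{avg}\|w_{i+2^r}-w_i\|^2\le\theta^2$. By nonnegativity,
$$(w_{i\pm2^r}-3w_i)_+\le|w_{i+2^r}-2w_i+w_{i-2^r}|.$$
By the parallelogram law, the average squared norm of the right side is $4^{r+1}(e_r-e_{r+1})$. Therefore
$$4^{-r}\operatorname{avg}D(w_i,w_{i+2^r})^2\le9e_r-8e_{r+1}.$$

Sum these inequalities over $1\le r\le r_*$ with weights $(8/9)^{r-1}$. The right sides telescope to at most $9\theta^2$, and the weights sum to at least $9(1-1/q)$. So for some $r$, the left side is at most $\theta^2/(1-1/q)$. At least a fraction $1-2^r/L\ge1-1/q$ of the pairs do not cross a reflection point, and one of them satisfies the claim. ∎

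Now take $N$ independent states, forming vectors $\boldsymbol a,\boldsymbol c,\boldsymbol z,\boldsymbol s$. For a function $F$ of a marked integer vector, put
$$T_jF(\boldsymbol s)=\mathbf 1[s_j\text{ is marked}]\cdot\tfrac12\big(F(\boldsymbol s+2^t\boldsymbol e_j)+F(\boldsymbol s-2^t\boldsymbol e_j)\big),$$
where shifts preserve marks. Let $\eta=4^{-t}(90q^2L^2)^{-2}$.

**Lemma 3 (Rectangle Inequality).** *Let $J\subseteq[N]$ with $|J|\ge(1-1/q)N$. For all $[0,1]$-valued functions $U(\boldsymbol a)$, $W(\boldsymbol c)$ and $F(\boldsymbol s)$,*
$$\frac1{Np_t}\sum_{j\in J}\mathbb E[UW\,T_jF]\ge\Big(1-\frac3q\Big)\mathbb E[UWF]-\exp(-\eta N/q).$$

*Proof.* Let
$$\Gamma=(1-3/q)F-\frac1{Np_t}\sum_{j\in J}T_jF,$$
and suppose that $\mathbb E[UW\Gamma]>\exp(-\eta N/q)$.

*Step 1: pass to an optimal pair.* For $S\subseteq[N]$ and a possible value $\boldsymbol y$ of $\boldsymbol s_S$, define
$$\Lambda(S,\boldsymbol y)=\max\big\{\mathbb E[U(\boldsymbol a_{S^c})W(\boldsymbol c_{S^c})\Gamma(\boldsymbol y,\boldsymbol s_{S^c})]:\ U,W\ge0,\ \|U\|=\|W\|=1\big\}.$$
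The state space is finite, so the maximum exists. Since $\Gamma\le1$, Cauchy–Schwarz gives $\Lambda(S,\boldsymbol y)\le1$. Our assumption gives $\Lambda(\emptyset)>\exp(-\eta N/q)$.

Choose $(S,\boldsymbol y)$ maximizing $\exp(-\eta|S|)\Lambda(S,\boldsymbol y)$. Then $|S|<N/q$ and $\Lambda:=\Lambda(S,\boldsymbol y)>0$. From now on, fix $\boldsymbol s_S=\boldsymbol y$, and let $U,W$ be a pair attaining $\Lambda$.

*Step 2: every slice is nearly optimal.* Fix $j\notin S$. Let $u_a$ and $w_c$ be the functions of the remaining coordinates obtained by setting $a_j=a$ in $U$ and $c_j=c$ in $W$. For each possible sum $s$, define
$$B_s(u,w)=\frac{\mathbb E[uw\,\Gamma\mid s_j=s]}{\exp(\eta)\Lambda}.$$
By the choice of $(S,\boldsymbol y)$, each $B_s$ satisfies the hypothesis of Lemma 1. Let $Q_s$ be its quadratic form. Averaging over the state of coordinate $j$ gives
$$\mathbb E\,Q_s(u_a,w_c)=2-2\exp(-\eta)\le2\eta.$$
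Every term is nonnegative, and a state that can occur at level $\ell$ has probability at least $4^{-\ell}/(4L^4)$. Such a state therefore satisfies
$$Q_s(u_a,w_c)\le(2^\ell\delta)^2,\qquad\delta:=3L^2\sqrt\eta=\frac{2^{-t}}{30q^2}.\tag{2}$$
Thus Lemma 1 applies to any two states of one level that have the same sum.

*Step 3: climb through the scales.* Call the family $(w_c)$ *$(\ell,\theta)$-slow* if
$$\|w_{(i+1)2^\ell}-w_{i2^\ell}\|\le2^\ell\theta\qquad(0\le i<L).$$
Use the same term for the unmarked family $(u_a)$. The level-0 states $(i+1,0,0)$ and $(i,0,1)$ have the same sum and the same $c$. By Lemma 1, $(u_a)$ is $(0,4\delta)$-slow.

Suppose one family, say $(w_c)$, is $(\ell,\theta)$-slow, where $\ell+r_*<t$. Lemma 2 gives $1\le r\le r_*$ and values $c$ and $c'=c+2^{\ell+r}$ in $2^\ell\{0,\dots,L\}$ such that
$$D(w_c,w_{c'})\le2^{\ell+r}\theta/(1-1/q).$$
For $0\le i<L$, the states $((i+1)2^{\ell+r},c,0)$ and $(i2^{\ell+r},c',0)$ have the same sum. Both can occur at level $\ell$, since $2^rL\le L^2$. By Lemma 1 and (2), the other family is
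$$\big(\ell+r,\ \theta/(1-1/q)+2\delta\big)\text{-slow}.$$

Repeat this step, exchanging the two families each time, until $t-k\le\ell<t$ with $k=r_*$. There are at most $q$ steps, and $(1-1/q)^{-q}\le4$. So the final constant is at most $4(4\delta+2q\delta)\le12q\delta$.

Since $2^{t-\ell}\le L$, the triangle inequality bounds either $\|u_{2^t}-u_0\|$ or $\|w_{2^t}-w_0\|$ by $12q2^t\delta$. In the first case, apply Lemma 1 to the level-$\ell$ states $(2^t,0,0)$ and $(0,2^t,0)$. In either case we obtain
$$\|w_{2^t}-w_0\|\le20q2^t\delta.$$

Write $u_i^*$ for the slice of $U$ at the marked value $i2^t$. The marked states $((i+1)2^t,0,0)$ and $(i2^t,2^t,0)$ have the same sum, so
$$\|u_{i+1}^*-u_i^*\|\le30q2^t\delta=1/q\qquad(0\le i<L^2).$$

We also need the norms of these slices. The value $c=0$ can occur at every level, with every $a$ of that level. The first claim of Lemma 1 therefore gives $\|w_c\|\le\|w_0\|+2\cdot2^t\delta$ for all $c$, and $\|u_i^*\|\ge\|w_0\|-2^t\delta$. As $\mathbb E\|w_c\|^2=1$, it follows that $\|u_i^*\|\ge1-1/(10q^2)$. Hence
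$$\langle u_i^*,u_{i+1}^*\rangle\ge1-q^{-2}.\tag{3}$$

*Step 4: obtain a contradiction.* Define an operator $P_j$ on functions of $\boldsymbol a_{S^c}$. If $a_j$ is unmarked, put $P_jU(\boldsymbol a)=0$. Otherwise put $P_jU(\boldsymbol a)=\frac12\sum U(\boldsymbol a\pm2^t\boldsymbol e_j)$, summing over the shifts that keep $a_j$ in $2^t\{0,\dots,L^2\}$. Marked values are equally likely, so $P_j$ is self-adjoint. By (3),
$$\langle U,P_jU\rangle=\frac{p_t}{L^2+1}\sum_{i<L^2}\langle u_i^*,u_{i+1}^*\rangle\ge p_t(1-1/q).$$
Thus $P=(Np_t)^{-1}\sum_{j\in J\setminus S}P_j$ satisfies
$$\langle U,PU\rangle\ge(1-2/q)(1-1/q)>1-3/q.\tag{4}$$

Let $G(\boldsymbol a)=\mathbb E[WF\mid\boldsymbol a]\ge0$. Shifting a marked entry of $\boldsymbol a$ within its range does not change the conditional law of $(\boldsymbol c,\boldsymbol z)$. Hence $\mathbb E[WT_jF\mid\boldsymbol a]\ge P_jG(\boldsymbol a)$.

Optimality of $U$ gives $\Lambda U=(\mathbb E[W\Gamma\mid\boldsymbol a])_+$. So $PG<(1-3/q)G$ wherever $U>0$, and in particular $G>0$ there. For two points in the support of $U$,
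$$2U(\boldsymbol a)U(\boldsymbol a')\le U(\boldsymbol a)^2\frac{G(\boldsymbol a')}{G(\boldsymbol a)}+U(\boldsymbol a')^2\frac{G(\boldsymbol a)}{G(\boldsymbol a')}.$$
Summing against the symmetric nonnegative kernel of $P$ gives
$$\langle U,PU\rangle\le\mathbb E\big[\mathbf 1_{U>0}\,U^2\,PG/G\big]\le1-3/q.$$
This contradicts (4). ∎

*Proof of Theorem 1.* A client can simulate samples from a known distribution, so we may take $n=\infty$. Let $\beta=b/d$, and let $t$ be the least integer with $4^t\ge2q^2\beta$. Put
$$M=\lceil q^2\beta/\eta\rceil,\qquad N=dM,\qquad\nu=\frac1{Mp_t},\qquad V=9L^4(t+1)M4^{-t}+1.$$
Since $1\le\beta\le2^{q/4}$ and $q$ is large, we have $t\le q$, $q^3\le M\le2^{q-1}$, $\nu\le1$ and $9L^4\le V\le q^C\beta\le2^q$. Also, $2^b\exp(-\eta N/q)\le1/q$.

*The prior.* Give each block $M$ of the $N$ coordinates, associated with distinct characters $\chi_j$ of odd degree. Draw $N$ independent states and $N$ independent uniform signs $\sigma_j$.

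At each marked coordinate, draw independent Poisson variables $X_j^+,X_j^-$ of mean $\nu/2$. Set both to zero at unmarked coordinates. We call $X_j=X_j^++X_j^-$ the number of *spikes* at $j$, and put $\xi_j=X_j^+-X_j^-$. A block contains one spike in expectation. On each block, summing over its coordinates, define
$$g_1=-\sum_j\sigma_j2^{-t}a_j\chi_j,\qquad g_2=-\sum_j\sigma_j2^{-t}c_j\chi_j,\qquad g_3=\sum_j\sigma_j(2^{-t}s_j+\xi_j)\chi_j.$$
Their sum is $g=\sum_j\sigma_j(\xi_j+2^{-t}z_j)\chi_j$.

Let $\widetilde g_r$ equal $g_r$ on the blocks where
$$\|g_r\|_\infty\le2q^2\sqrt V\quad\text{and}\quad\max_{h\in\mathcal H_0}|\langle g_r,h\rangle|\le7qL^2,\tag{5}$$
and let it be zero on the other blocks. Condition (5) fails with probability at most $2^{-3q}$, by a union bound over the following estimates.

- The number $X$ of spikes in a block satisfies $\mathbb E\exp(X)\le\exp(5)$. So spikes contribute at most $L^2$ to either quantity, except with probability $\exp(5-L^2)$.
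- The remaining summands are independent, symmetric and bounded by $3L^2$, with total variance at most $V$. By Bernstein's inequality, their sum exceeds $q^2\sqrt V$ in absolute value at a given input with probability at most $2\exp(-q^2)$.
- By Bessel's and Hoeffding's inequalities, the correlation of that sum with a given $h$ exceeds $6qL^2$ in absolute value with probability at most $2\exp(-2q^2)$.

Since $\mathbb E\|g_r\|^2\le V$ on each block, Cauchy–Schwarz gives $\mathbb E\|g_r-\widetilde g_r\|_1\le2^{-q}$. Put
$$\gamma=\min\Big\{\frac1{2q^2\sqrt V},\frac\Delta{7qL^2}\Big\}\ge q^{-C}\min\{\Delta,\beta^{-1/2}\}.$$

All clients have uniform inputs. For each $r\in\{1,2,3\}$, give $\lfloor K/3\rfloor$ clients the regression function $\gamma\widetilde g_r$. Any remaining clients have uniformly random labels. By (5), these distributions are valid, and every hypothesis has risk within $\Delta/2$ of $1/2$ on every client. So the discrepancy is at most $\Delta$. The expected excess risk is at least
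$$\frac{\gamma\lfloor K/3\rfloor}{2K}\Big(\mathbb E\max_{h\in\mathcal H}\langle h,g\rangle-\mathbb E\langle f_\Pi,g\rangle-6\cdot2^{-q}\Big).\tag{6}$$

*The best hypothesis.* A block contains some $j$ with $\xi_j\ne0$ with probability at least $1-(1-p_t\nu\exp(-\nu))^M>0.3$. For the first such $j$, use the hypothesis in (1) multiplied by $\sigma_j\operatorname{sign}(\xi_j)$. If there is no such $j$, use a fixed hypothesis. All other terms have mean zero over the signs, so
$$\mathbb E\max_h\langle h,g\rangle\ge0.3\,\alpha.$$

*The protocol.* Let $\widehat f_\pi(j)$ be the coefficient of $\chi_j$ in the restriction of $f_\pi$ to the block of $j$. Then $\sum_j\widehat f_\pi(j)^2\le d$, and
$$\langle f_\pi,g\rangle=\frac1d\sum_j\widehat f_\pi(j)\sigma_j\xi_j+\frac{2^{-t}}d\sum_j\widehat f_\pi(j)\sigma_jz_j.\tag{7}$$
For fixed $\pi$, the last sum is sub-Gaussian with variance proxy $d$. Taking the maximum over $2^b$ transcripts bounds the expectation of the last term at $\pi=\Pi$ by $2^{-t}\sqrt{2\beta}\le1/q$.

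For the first term, let $J_\pi=\{j:|\widehat f_\pi(j)|\le1/q\}$. Its complement has at most $dq^2\le N/q$ elements. Condition on the signs. The indicator of $\{\Pi=\pi\}$ then has the form $U(\boldsymbol a)W(\boldsymbol c)F_0(\boldsymbol s+2^t\boldsymbol\xi)$. Put $F(\boldsymbol s)=\mathbb E_{\boldsymbol\xi}F_0(\boldsymbol s+2^t\boldsymbol\xi)$.

A Poisson variable $Y$ satisfies $\mathbb E[Y\varphi(Y)]=\mathbb EY\cdot\mathbb E\varphi(Y+1)$. Hence
$$\mathbb E[X_j\mathbf 1_{\Pi=\pi}]=\nu\,\mathbb E[UW\,T_jF].$$
Apply Lemma 3 with $J=J_\pi$ and sum over $\pi$. Since $\nu/d=1/(Np_t)$,
$$\frac1d\,\mathbb E\sum_{j\in J_\Pi}X_j\ge1-\frac3q-2^b\exp(-\eta N/q)\ge1-\frac4q.$$
The expected total number of spikes is $d$. So in expectation at most $4d/q$ spikes lie outside $J_\Pi$, and the first term of (7) has expectation at most $5/q$.

The bracket in (6) is therefore at least $0.3\alpha-6/q-6\cdot2^{-q}\ge\alpha/4$. Since $\lfloor K/3\rfloor/K\ge1/5$, the theorem follows. ∎

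The error in Theorem 1 comes from heterogeneity alone. The next bound comes from finite samples alone. It adapts the hide-and-seek arguments of [19, 3] to our classes.

**Theorem 2 (Local Error Bound).** *If $n\le2^{q/4}$ and $b\ge1$, then $R(K,n,b,0)\ge q^{-C}\min\{1,A_2,A_3\}$.*

*Proof.* Let $\gamma=q^{-2}\min\{1,A_2,A_3\}$. Independently for each block, let $\theta_i=0$ with probability $1/2$. Otherwise let $\theta_i$ be a uniformly random signed character of odd degree. All clients have uniform inputs and regression function $\gamma\theta_i$ on block $i$.

By a union bound and a Chernoff bound, two properties hold with probability at least $1-1/q$. No two sampled inputs have $v=\pm v'$, and each client has at most $n_*=q(1+n/(Kd))$ samples in each block. Condition on such inputs, and note that $\gamma^2n_*\le2q^{-3}$.

Consider the labels $y$ of one client in one block, at inputs $v_1,\dots,v_m$. For a signed character $\theta$, their density with respect to the uniform law is
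$$(1-\gamma^2)^{m/2}\exp\big(Y_\theta\operatorname{artanh}\gamma\big),\qquad Y_\theta=\sum_ly_l\theta(v_l).$$
It lies in $[1/2,2]$ unless $|Y_\theta|\ge1/(4\gamma)$. By Hoeffding's inequality, that event has probability at most $2\exp(-q^3/256)$ under either law.

Clip the density to $[1/2,2]$ and renormalize. This changes the law by at most $2^{-q}$ in total variation. The new density is $\psi(Y_\theta)$, where $\psi\ge1/3$ does not depend on $\theta$ and is a difference of two convex $C\gamma$-Lipschitz functions.

Our condition on the inputs gives $\mathbb E_\theta Y_\theta^2=\sum_ly_l^2$ for all real $y$. So whenever $\mathbb E_\theta\omega(\theta)^2\le1$, the function $y\mapsto\mathbb E_\theta[\omega(\theta)\psi(Y_\theta)]$ is a difference of two convex functions that are $C\gamma$-Lipschitz in the Euclidean norm.

A convex $1$-Lipschitz function of independent uniform signs is sub-Gaussian about its mean with an absolute constant [20]. By the variational formula for relative entropy and duality in $\omega$, every law $\mu$ of $y$ therefore satisfies
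$$\mathbb E_\theta\big(\mathbb E_\mu\psi(Y_\theta)-1\big)^2\le C\gamma^2\,\mathrm{KL}(\mu\,\|\,\text{uniform}).\tag{8}$$

Fix $i$ and $\theta_{-i}$. Let $P_0$ be the law of $\Pi$ when $\theta_i=0$, and let $P_\theta$ be its law when block $i$ has the clipped densities. Let $y_{ki}$ be the labels of client $k$ in block $i$, and let $\mu_{k,\pi}$ be their law given $\Pi=\pi$ and $\theta_i=0$. The rectangle property gives
$$P_\theta(\pi)/P_0(\pi)=\prod_kr_k,\qquad r_k=\mathbb E_{\mu_{k,\pi}}\psi(Y_\theta)\ge1/3,\qquad\mathbb E_{P_0}r_k=1.$$
Using $r-1-\ln r\le3(r-1)^2$ for $r\ge1/3$, and then (8), we get
$$\mathbb E_\theta\mathrm{KL}(P_0\|P_\theta)\le C\gamma^2\sum_kI(y_{ki};\Pi\mid\theta_i=0,\theta_{-i}).$$

The label vectors are independent given all the $\theta_i$. Their conditional mutual informations with $\Pi$ thus sum to at most $\min(b,n)$, and restricting to $\theta_i=0$ costs a factor of two. Average over $i$ and $\theta_{-i}$, apply Pinsker's inequality, and undo the clipping. The average total variation distance between the two transcript laws is at most $C\gamma/A_3+K2^{-q}\le1/q$.

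Under $P_0$, the output has mean correlation zero with an independent signed character. So the protocol's average correlation with a nonzero $\theta_i$ is at most $3/q$, including the exceptional inputs. By (1), the expected excess risk is at least $\gamma(\alpha-3/q)/4$. ∎

**Theorem 3 (Attainable Error Bound).** *Let $b\ge dq^2$ and $n'=\min\{n,\lfloor b/\lceil\log_2(2|\mathcal X|)\rceil\rfloor\}$. Then*
$$R(K,n,b,\Delta)\le\min\big\{2\Delta+Cq\sqrt{Kd/n},\ Cq\sqrt{d/n'}\big\}.$$

*Proof.* Recall that $\log_2|\mathcal H|\le dq^2$. For the first bound, client 1 sends its empirical risk minimizer. Hoeffding's maximal inequality bounds its expected excess risk on $\rho_1$ by $Cq\sqrt{Kd/n}$. Passing from $\rho_1$ to $\rho$ adds at most $2\Delta$.

For the second bound, the clients upload $n'$ examples drawn with replacement from the pooled sample, and the server minimizes their empirical risk. The pooled empirical risk is an average of $n$ independent terms and has mean $\mathcal E_\rho$. Apply the same inequality to the pooled sample, and then conditionally to the uploaded sample. ∎

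*Remark 1 (Proof Novelty).* Several ingredients are standard. Lemma 3 is a corruption bound, as in [18]. Chaining small shifts comes from the gap-$\ell_\infty$ bound of [2], fixing an extremal set of coordinates resembles [9], and Step 4 is the Schur test. Placing equal energy on every dyadic scale was suggested by the Kalton–Peck map [10].

The new step is to replace the protocol's rectangle by an optimal nonnegative pair. A protocol may hash its inputs arbitrarily, whereas the slices of an optimal pair are tied together by Lemma 1. This lets the same two clients be reused at every scale.

*Remark 2 (Two-Party Reductions).* Multiparty lower bounds are often proved by merging players into two groups [7]. That method fails on our instance when $2^t>6L^2$. After merging two of the three roles, discard all coefficients of size at most $3L^22^{-t}$. The two remaining coefficient vectors cancel exactly except at spikes, so equality tests locate a spike cheaply.

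### 3.2 Excess Risk Bound

**Theorem 4 (Minimax Excess Risk).** *Let $\mathcal H$ be either class of Section 2. Assume $3\le K\le n\le2^{q/4}$, $b\ge dq^2$ and $\Delta\in[0,1]$. Then*
$$q^{-C}\Psi\le R(K,n,b,\Delta)\le q^C\Psi,\qquad\Psi=\min\Big\{1,\ \Delta+\sqrt{\frac{Kd}n},\ \sqrt{\frac d{\min(b,n)}}\Big\}.$$
*For $q=\Theta(\log n)$, the two bounds differ by a factor polylogarithmic in $n$.*

*Proof.* If $d\ge n$, then $\Psi=1$ and the upper bound is trivial. Otherwise an example takes at most $2q$ bits, and Theorem 3 gives the upper bound.

If $b\ge n$, then $A_3\le A_2$, and Theorem 2 gives the lower bound. If $b<n$, Theorems 1 and 2 both apply, and
$$\Psi\le\min\{A_1,A_3\}+\min\{1,A_2,A_3\}.$$
The larger of the two lower bounds is therefore at least $q^{-C}\Psi$. ∎

Theorems 1 and 3 also show an abrupt transition. Take $n=\infty$, small $\varepsilon$, and $q=\lceil8\log_2(1/\varepsilon)\rceil$. If $\Delta\le\varepsilon/2$, one model of $\widetilde O(d)$ bits achieves excess risk $\varepsilon$. If $\Delta\ge q^C\varepsilon$, every protocol for three or more clients needs $\widetilde\Omega(d/\varepsilon^2)$ bits. Up to logarithms, this is the cost of uploading a full centralized training set.

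*Remark 3 (Novelty).* Compared with [21], Theorem 4 shows that a discrepancy term and a factor $\sqrt K$ are unavoidable for these classes whenever $A_1+A_2\le\min\{1,A_3\}$. Compared with [11], Theorem 1 raises the lower-bound exponent of $1/\varepsilon$ from $1$ to $2$ and adds the factor $d$. It uses one more party and a dimension that grows logarithmically with $1/\varepsilon$. Some growth is needed for the exponent $2$, in view of the upper bound in [11] for fixed VC dimension.

## 4 Algorithm

The two protocols in Theorem 3 combine into Algorithm 1. Under the assumptions of Theorem 4, it is minimax optimal up to a factor $q^C$ and uses one round.

**Algorithm 1** `LocalOrUpload`. The inputs are $K,n,b$ and a discrepancy bound $\Delta$.

1. If $A_1+A_2\le A_3$, client 1 sends its empirical risk minimizer, and the server outputs it.
2. Otherwise, shared randomness selects $n'$ examples of the pooled sample with replacement. Their owners upload them, and the server outputs their empirical risk minimizer.

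Algorithm 1 is a benchmark. We make no claim about its running time, and its second branch reveals raw data. Theorem 4 applies to every other method once its messages are encoded in bits, including methods that exchange gradients, control variates or feature distributions. For our two classes, their worst-case guarantees can beat this benchmark by more than logarithmic factors only under assumptions beyond a bound on the discrepancy.

## 5 Conclusion

We determined the minimax *excess risk* of FL under a bit budget, up to logarithmic factors, for Fourier and linear classifiers on block-sparse inputs. Three non-IID clients already force communication of the order of a centralized training set, even with unlimited local data and arbitrary predictors.

The result is a worst-case statement for equally weighted clients, and its hard instances have very noisy labels. The logarithmic powers are large and have not been optimized. Theorems 1 and 4 make no claim for two clients.
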